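# A UNIVERSAL BOUND ON THE SPECTRAL DENSITY OF RANDOM MATRICES WITH AN ARBITRARY PATTERN OF VARIANCES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A_n$ be a Hermitian matrix whose entries on and above the diagonal are independent, symmetric and unimodal. Their laws are otherwise arbitrary, and their variances may be zero or infinite. When the off-diagonal entries are complex and rotation invariant, we prove that, away from the origin, the expected spectral distribution has a density bounded by $C/|x|$, with $C$ an absolute constant. This is optimal up to the value of $C$. When the entries are real, we prove that the expected fraction of eigenvalues in $[x,(1+\delta)x]$ is at most $C\delta\log^7(1/\delta)$ for all $x>0$ and $0<\delta\le 1/2$. For centered complex Gaussian entries with arbitrary variances, we also obtain a Minami estimate away from the origin. All these bounds hold for every finite $n$.

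## 1. Introduction

We first fix notation. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The object of study is a Hermitian random matrix $\mathbf A_n=(\mathbf a_{ij})_{i,j=1}^n$ subject to two conditions.

> **Assumption 1 (Independence).** The entries $\mathbf a_{ij}$, $i\le j$, are independent.
>
> **Assumption 2 (Symmetric unimodal entries).** Apart from a possible atom at zero, of any mass, each entry has a density that is a nonincreasing function of the modulus. In the *real case* all these densities are on $\mathbb R$. In the *complex case* they are on $\mathbb C$ for $i<j$ and on $\mathbb R$ for $i=j$.

Centered Gaussian and uniform laws qualify, as do symmetric stable laws and the products of any of these with independent Bernoulli variables. No relation between the scales of different entries is imposed.

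### 1.1. Background and related work

Preciado and Rahimian [16] computed the limiting spectral moments of real symmetric matrices with variances $\sigma_i\sigma_j/n$, and later treated random graphs with given expected degrees [17]. They point out that the spectral distribution itself can rarely be written down, and they look for bounds valid at finite $n$. Finitely many moments cannot show how tightly eigenvalues may accumulate near a point. We ask whether some pattern of variances can produce a sharp peak in the spectral density.

Upper bounds on the expected density that hold on arbitrarily short intervals are called Wegner estimates. The original one [20] uses only the randomness of the diagonal. It loses a factor $\sqrt W$ for band matrices of width $W$ (see [4]), and it is void if the diagonal vanishes. For purely off-diagonal disorder on a lattice, a bound away from zero appears in [11].

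Estimates of the correct order for matrices with many entries per row have relied on special structure. Erdős, Schlein and Yau [8] and Maltsev and Schlein [13] treat Wigner matrices with smooth entries. Disertori, Pinson and Spencer [7] treat one particular Gaussian band profile. The closest results are those of Aizenman, Peled, Schenker, Shamis and Sodin [1] and of Peled, Schenker, Shamis and Sodin [15]. They prove Wegner and Minami estimates for Gaussian matrices containing independent GOE or GUE blocks along the diagonal. Their results allow an arbitrary mean and include the origin, which ours do not. They require the variances to be bounded below on full diagonal blocks.

For general patterns, there is a bound at the level of the deterministic approximation. Ajanki, Erdős and Krüger [2] show that the solution of $-1/m_i=z+\sum_js_{ij}m_j$ satisfies $n^{-1}\sum_i|m_i(z)|^2\le4/|z|^2$ for every variance matrix $(s_{ij})$. This equation does not describe sparse or heavy-tailed matrices, and its known error bounds do not reach arbitrarily short intervals. We prove an inequality of the same form for the random matrix itself.

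### 1.2. Main result

For a Borel set $I$, let $\boldsymbol\mu_i(I)=(1_I(\mathbf A_n))_{ii}$. The number of eigenvalues in $I$ is $\mathbf N(I)=\sum_i\boldsymbol\mu_i(I)$, and the expected spectral distribution is $\overline{\mathcal L}_n=\mathbb E\,\mathbf N/n$. It is symmetric, since $-\mathbf A_n$ has the law of $\mathbf A_n$.

**Theorem 1.** (Main result.) *Let Assumptions 1 and 2 hold.*

*(i) In the complex case, each $\mathbb E\boldsymbol\mu_i$ has a density $\rho_i$ on $\mathbb R\setminus\{0\}$, and almost everywhere*

$$\frac1n\sum_{i=1}^n\rho_i(x)^2\le\frac C{x^2}.$$

*In particular, $\overline{\mathcal L}_n$ has density at most $C/|x|$ on $\mathbb R\setminus\{0\}$.*

*(ii) In the real case, for all $x>0$ and $0<\delta\le1/2$,*

$$\overline{\mathcal L}_n\{[x,(1+\delta)x]\}\le C\delta\log^7(1/\delta).$$

*Moreover, suppose that almost surely no row has more than $d\ge1$ nonzero entries; one may always take $d=n$. Then $\overline{\mathcal L}_n$ has density at most $C\log^7(2d)/|x|$ on $\mathbb R\setminus\{0\}$.*

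We do not know whether the logarithms in (ii) can be removed. The bounds that do not involve $d$ pass to every weak limit of $\overline{\mathcal L}_n$. They apply to the rank-one ensemble of [16], with unimodal entries and any sequence $(\sigma_i)$. The proof conditions on the scales of the entries, so Theorem 1 also holds for any random graph, with dependent edges allowed, whose edges carry independent weights as in Assumption 2.

**Remark 1.** (Sharpness.) A diagonal Gaussian matrix with variances $x^2$ has density $c/|x|$ at $x$. The origin must be excluded, since a weighted star has $n-2$ zero eigenvalues. Unimodality cannot be dropped, since random signs on a perfect matching give the eigenvalues $\pm1$. Nor can independence be dropped for Gaussian matrices. If $\gamma_1,\dots,\gamma_m$ are anticommuting Hermitian unitaries of size $n=2^{m/2}$, then $\sum_kg_k\gamma_k$ has eigenvalues $\pm|g|$. For standard Gaussian $g$, its density multiplied by $|x|$ reaches $c\sqrt{\log n}$.

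Individual rows obey no such bound: at the center of a Gaussian star, $|x|\rho_i(x)$ reaches $c\sqrt n$. The point is that such *resonant* rows must be few. We show that one vector, the resolvent applied to a fixed source, is strongly correlated with the noise in many resonant rows at once. We then bound the correlation between the noise and every low-rank rescaling of the pattern, uniformly in the pattern. Section 3 uses the same idea to bound eigenvalue gaps.

## 2. Proof of the main result

A density that decreases with the modulus is a mixture of uniform densities on centered intervals or discs. Hence we may write $\mathbf a_{ij}=r_{ij}\xi_{ij}$, where the $r_{ij}=r_{ji}\ge0$ are independent of the $\xi_{ij}$. The $\xi_{ij}$, $i\le j$, are independent and uniform on $[-1,1]$ or on the unit disc. We condition on the $r_{ij}$ and drop the subscript $n$.

For use in Section 3, we also allow the *Gaussian case*. There $\xi_{ij}$ is standard complex Gaussian for $i<j$ and standard real Gaussian for $i=j$.

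We use the following standard facts about a vector $\xi$ of independent variables of one of these types.

* A linear form in $\xi$ with a unit coefficient vector has density at most $C$, on $\mathbb R$ or $\mathbb C$ respectively. This follows from log-concavity.
* For Hermitian $B$, $\operatorname{Var}(\xi^*B\xi)\asymp\|B\|_F^2$. The Hanson–Wright inequality [18] gives $\mathbb P\{|\xi^*B\xi-\mathbb E\xi^*B\xi|\ge t\|B\|_F\}\le2e^{-ct}$ for $t\ge1$.

We also use Esseen's inequality [9]. If $Z\in\mathbb R^k$, $k\le2$, has characteristic function $\varphi$, then $\sup_y\mathbb P\{|Z-y|\le t\}\le Ct^k\int_{|q|\le1/t}|\varphi(q)|\,dq$.

### 2.1. Reduction to a single row

Fix $x>0$ and $i\in[n]$. A superscript $(i)$ means that the index $i$ is deleted, and $\mathbb E_i,\mathbb P_i$ are conditional on $\mathbf A^{(i)}$. The resolvents $G=(x-\mathbf A)^{-1}$ and $G^{(i)}=(x-\mathbf A^{(i)})^{-1}$ exist almost surely, because the relevant determinants are polynomials in the noise that do not vanish at zero. Set

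$$\xi=(\xi_{ji})_{j\ne i},\quad \xi_0=\xi_{ii},\quad r_0=r_{ii},\quad R=\operatorname{diag}(r_{ji})_{j\ne i},\quad B=RG^{(i)}R .$$

As in [8, 1], we start from the Schur complement formula

$$D_i(x):=1/G_{ii}=x-r_0\xi_0-\xi^*B\xi. \tag{1}$$

**Lemma 1.** (From small balls to densities.) *Let $I\subset(0,\infty)$ be an open interval and $\mathcal F$ a $\sigma$-field. If $\mathbb P\{|D_i(x)|\le t\mid\mathcal F\}\le tK(x)$ for all $x\in I$ and $t>0$, then $\mathbb E\{\boldsymbol\mu_i(I)\mid\mathcal F\}\le\int_IK$.*

*Proof.* Near an atom $\lambda$ of $\boldsymbol\mu_i$ of mass $m$, we have $D_i(x)\sim(x-\lambda)/m$. So $\{x\in I:|D_i(x)|\le t\}$ has length at least $(2-o(1))t\boldsymbol\mu_i(I)$ as $t\to0$. Apply the theorems of Fatou and Fubini. □

We measure the spread of (1) in two ways. The first is

$$\Theta_i:=(\mathbb E_iD_i^2)^{1/2}\asymp r_0+\|B\|_F+|x-\mathbb E_i\xi^*B\xi|.$$

The second is for the real case, in which a dominant eigenvalue of $B$ makes the density of $D_i$ singular. Write $B=b\,vv^T+B'$, where $v$ is a unit eigenvector whose eigenvalue $b$ has the largest modulus. Put

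$$\beta=\|B'\|_F,\quad\tau=\tfrac13\operatorname{tr}B',\quad\epsilon=r_0+\beta+|x-\tau|,\quad\Delta_i=\sqrt{\epsilon(\epsilon+|b|)}.$$

Both $\Theta_i$ and $\Delta_i$ are positive because $x\ne0$. The next proposition is proved in Appendices A and B.

**Proposition 1.** (Anticoncentration in one row.) *In the complex case, $\mathbb P_i\{|D_i|\le t\}\le Ct/\Theta_i$ for all $t>0$. In the real case, $\mathbb E_i|D_i|^{-s}\le C(1-s)^{-7}\Delta_i^{-s}$ for $1/2\le s<1$.*

It remains to show that $\Theta_i$ and $\Delta_i$ are seldom much smaller than $x$.

### 2.2. Combinatorial preliminaries

The following lemma is a simple consequence of Vapnik–Chervonenkis (VC) theory, and we do not claim it as new.

**Lemma 2.** (Gaussian suprema and sign patterns.) *Let $T$ be a set of unit vectors in $\mathbb R^N$. Suppose that the half-spaces $\{y:\langle y,t\rangle>0\}$, $t\in T$, have VC dimension at most $\nu$, where $\nu\ge1$. Then a standard Gaussian vector $g$ satisfies $\mathbb E\sup_{t\in T}\langle g,t\rangle^2\le C\nu$.*

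*Proof.* We may assume that $T$ is finite. Write $g=m^{-1/2}(g^1+\dots+g^m)$ with independent standard Gaussian vectors $g^l$. The uniform law of large numbers for VC classes [18, Section 8.3] gives

$$\mathbb E\max_{t\in T}\Big|\sum_{l=1}^m\big(1\{\langle g^l,t\rangle>0\}-\tfrac12\big)\Big|\le C\sqrt{\nu m}.$$

Given $g$, the variable $\langle g^l,t\rangle$ is normal with mean $\langle g,t\rangle/\sqrt m$ and variance $1-1/m$. Let $\Phi$ be the normal distribution function. Jensen's inequality yields

$$\mathbb E\max_{t\in T}\sqrt m\,\Big|\Phi\Big(\frac{\langle g,t\rangle}{\sqrt{m-1}}\Big)-\frac12\Big|\le C\sqrt\nu .$$

Letting $m\to\infty$ gives $\mathbb E\max_t|\langle g,t\rangle|\le C\sqrt\nu$. This maximum is a 1-Lipschitz function of $g$, so its variance is at most 1. □

For a vector $u$ and a subspace $V$, define

$$\|u\|_i^2=\sum_jr_{ij}^2|u_j|^2,\qquad Y_i(u)=\frac{|(\mathbf Au)_i|}{\|u\|_i},\qquad Y_i(V)=\sup_{u\in V}Y_i(u),$$

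with $0/0=0$. For a fixed $u$, we have $\mathbb EY_i(u)^2\le1$. On average over $i$, a bound of this order survives when $u$ is chosen after seeing $\mathbf A$.

**Proposition 2.** (Low-rank rescalings.) *In the real, complex and Gaussian cases,*

$$\mathbb E\sup_{\dim V\le k}\ \sum_{i=1}^nY_i(V)^2\le Ckn.$$

*Proof.* Take $u^1,\dots,u^n\in V$ with $\|u^i\|_i\le1$, and a unit vector $(c_i)$. The matrix $K_{ij}=c_iu^i_j$ has rank at most $k$ and satisfies $\sum r_{ij}^2|K_{ij}|^2\le1$. Also $\sum_ic_i(\mathbf Au^i)_i=\sum_{i,j}\xi_{ij}r_{ij}K_{ij}$. Thus $(\sum_iY_i(V)^2)^{1/2}$ is at most the supremum of $|\sum\xi_{ij}r_{ij}K_{ij}|$ over all matrices $K$ with these two properties.

Split the positions into $\{i\le j\}$ and $\{i>j\}$, and split $\xi$ and $K$ into real and imaginary parts. This bounds the supremum by eight terms of the form $\sup_{t\in T}|\langle\zeta,t\rangle|$. Here $\zeta$ has independent symmetric coordinates, either bounded by 1 or Gaussian with variance at most 1. The set $T$ consists of the normalizations of the nonzero vectors $(r_{ij}K'_{ij})_{(i,j)\in P}$, where $P$ is one of the two sets of positions and $K'$ is real of rank at most $2k$. By the contraction principle, we may replace $\zeta$ by a standard Gaussian vector at the cost of a constant.

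Write $K'=UW^T$ with $U,W\in\mathbb R^{n\times2k}$. For fixed $y$, the sign of $\langle y,t\rangle$ is the sign of a quadratic polynomial in the $4kn$ entries of $U$ and $W$. By Warren's theorem [19], $m\ge4kn$ such polynomials have at most $(Cm/kn)^{4kn}$ sign patterns. This is less than $2^m$ when $m$ is a large multiple of $kn$. So the VC dimension is at most $Ckn$, and Lemma 2 applies. □

### 2.3. Counting resonant rows

Let $u=Gw$ for some vector $w$, and put $h=RG^{(i)}w^{(i)}$ and $f=w_i+\xi^*h$. Solving $(x-\mathbf A)u=w$ in block form gives

$$u_i=f/D_i,\qquad Ru^{(i)}=h+u_iB\xi .$$

Hence $\|u\|_i\le r_0|u_i|+|h|+|u_i||B\xi|$. On the other hand, $x|u_i|\le|w_i|+Y_i(u)\|u\|_i$. If $w_i=1$ and $f\ne0$, division by $|u_i|$ yields

$$x\le\big(1+Y_i(u)\big)\Big(r_0+|B\xi|+|D_i|\frac{1+|h|}{|f|}\Big). \tag{2}$$

**Lemma 3.** (A resonant row is correlated with the resolvent.) *Let $w$ be fixed given $\mathbf A^{(i)}$, with $w_i=1$. In all three cases,*

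$$x^2\Theta_i^{-2}\le C\,\mathbb E_i(1+Y_i(Gw))^2.$$

*Proof.* We have $\mathbb E_i|f|^2\ge c(1+|h|)^2$ and $\mathbb E_i|f|^4\le C(1+|h|)^4$. By the Paley–Zygmund inequality, $|f|\ge c(1+|h|)$ with probability at least some $c_0>0$. By Markov's inequality, $r_0+|B\xi|+|D_i|\le C\Theta_i$ with probability at least $1-c_0/2$. On the intersection of these events, (2) gives $1+Y_i(Gw)\ge cx/\Theta_i$. □

The real case needs two sources, and also Archimedes' observation that a coordinate of a uniform point on the sphere $S^2$ is uniform on $[-1,1]$ (compare [12]). We may therefore write

$$\xi=\Xi\omega, \tag{3}$$

where the rows $a_j$ of $\Xi$ and the vector $\omega$ are independent and uniform on $S^2$. For every fixed unit vector $\omega$, the vector $\Xi\omega$ has the law of $\xi$. In particular, the Hanson–Wright inequality applied to finitely many $\omega$ gives

$$\mathbb P\{\|\Xi^TB'\Xi-\tau I_3\|>t\beta\}\le Ce^{-ct}. \tag{4}$$

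**Lemma 4.** (The real case.) *Let $w^1,w^2$ be independent standard Gaussian vectors, independent of $\mathbf A$, and let $V=\operatorname{span}(Gw^1,Gw^2)$. For almost every value of $(w^1,w^2)$, almost surely*

$$x^2\Delta_i^{-2}\le C\,\mathbb E_i(1+Y_i(V))^2.$$

*Proof.* If $|b|\le\epsilon$, then $\Theta_i\le C\Delta_i$, and Lemma 3 applies with $w=w^1/w^1_i$. So assume that $t:=\epsilon/|b|<1$.

Since $Bv\ne0$, we have $G^{(i)}Rv\ne0$, so the map $w\mapsto(w_i,\langle v,h\rangle)$ is onto $\mathbb R^2$. Hence, almost surely, some $w\in\operatorname{span}(w^1,w^2)$ has $w_i=1$ and $h\perp v$. This $w$ does not depend on row $i$.

Use (3), and put $y=\Xi^Tv$ and $z=\Xi^T\hat h$, where $\hat h=h/|h|$. (If $h=0$, then $f=1$, and the conditions involving $z$ are omitted.) The terms of

$$y\times z=\sum_{j<k}(v_j\hat h_k-v_k\hat h_j)\,a_j\times a_k$$

are orthogonal, so $\mathbb E|y\times z|^2=2/3$. The fourth moment is bounded. By the Paley–Zygmund and Markov inequalities and (4), there is an absolute $K\ge1$ such that, with probability at least $c$,

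$$|y\times z|\ge\tfrac12,\qquad |y|,|z|\le K,\qquad\|B'\Xi\|+\|\Xi^TB'\Xi-\tau I_3\|\le K\beta .$$

Fix such a $\Xi$. The component $z_\perp$ of $z$ orthogonal to $y$ has length at least $1/(2K)$. With probability at least $ct$, the vector $\omega$ satisfies

$$|\langle\omega,y\rangle|\le\frac{t|y|}{8K^2},\qquad\langle\omega,z_\perp\rangle\ge\frac{|z_\perp|}2 .$$

Then $\langle\omega,z\rangle\ge1/(8K)$, so $f\ge c(1+|h|)$. Also $|\langle v,\xi\rangle|\le t$, so $|B\xi|+|D_i|\le C\epsilon$. By (2), $1+Y_i(V)\ge cx/\epsilon$ with probability at least $ct$. Therefore $\mathbb E_i(1+Y_i(V))^2\ge cx^2/(\epsilon|b|)\ge cx^2/\Delta_i^2$. □

**Theorem 2.** (Resonant rows are few.) *In the complex and Gaussian cases, $\sum_i\mathbb E\,\Theta_i^{-2}\le Cn/x^2$. In the real case, $\sum_i\mathbb E\,\Delta_i^{-2}\le Cn/x^2$.*

*Proof.* Sum Lemma 3 over $i$, with the same all-ones vector $w=\mathbf 1$ for every row, and use Proposition 2 with $k=1$. In the real case, sum Lemma 4 and take $k=2$. □

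### 2.4. Bounding the density

*Proof of Theorem 1(i).* By Proposition 1 and Lemma 1, $\mathbb E\boldsymbol\mu_i$ has a density $\rho_i\le C\,\mathbb E\Theta_i^{-1}$ on $(0,\infty)$. Now apply Jensen's inequality and Theorem 2. Negative $x$ follows by symmetry. □

*Proof of Theorem 1(ii).* Proposition 1, Theorem 2, Jensen's inequality and symmetry give

$$\frac1n\sum_i\mathbb E|G_{ii}(y)|^s\le\frac{C}{(1-s)^7|y|^s},\qquad y\in\mathbb R\setminus\{0\},\quad \tfrac12\le s<1. \tag{5}$$

We pass from fractional moments to intervals in the spirit of [10]. We may assume $\delta\le e^{-2}$. Let $I=[x,(1+\delta)x]$ and $z=x+\mathrm i\delta x$, and let $Z$ be an independent Cauchy variable with center $x$ and scale $\delta x$. For real $a$, we have $\log|z-a|=\mathbb E\log|Z-a|$. The function $G_{ii}$ is rational with real zeros and poles, so $\log|G_{ii}(z)|=\mathbb E_Z\log|G_{ii}(Z)|$. By Jensen's inequality, $|G_{ii}(z)|^s\le\mathbb E_Z|G_{ii}(Z)|^s$. Since $\boldsymbol\mu_i(I)\le\min(1,2\delta x|G_{ii}(z)|)$, inequality (5) yields

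$$\overline{\mathcal L}_n\{I\}\le\frac{C(\delta x)^s}{(1-s)^7}\,\mathbb E|Z|^{-s}\le\frac{C\delta^s}{(1-s)^7}\Big(1+\frac\delta{1-s}\Big).$$

The choice $1-s=1/\log(1/\delta)$ proves the first claim.

For the second claim, take $\delta=1/(10d)$ and choose $s$ in the same way. Given $\mathbf A^{(i)}$, the variable $Q=x-D_i$ depends on at most $d$ uniform variables. For $\lambda\in[1-\delta,1]$, the map $(\xi_0,\xi)\mapsto(\lambda\xi_0,\sqrt\lambda\,\xi)$ turns $Q$ into $\lambda Q$. It carries the law of these variables to a law of relative density at most $\lambda^{-d}\le2$. Hence $\mathbb P\{Q\in J\}\le2\mathbb P\{Q\in\lambda J\}$ for every interval $J$.

Take $J=[x-t,x+t]$ with $t\le\delta x$, and average over $\lambda$. The set of $\lambda$ with $Q\in\lambda J$ has length at most $Ct/x$, and it is empty unless $|D_i|\le2\delta x$. Thus

$$\mathbb P\{|D_i|\le t\}\le\frac{Ct}{\delta x}\mathbb P\{|D_i|\le2\delta x\}\le Ct(\delta x)^{s-1}\mathbb E|G_{ii}(x)|^s .$$

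For $t>\delta x$, the final bound follows directly from Markov's inequality. Lemma 1 and (5) complete the proof. □

## 3. Bounds on the eigenvalue gaps

Minami [14] bounded the probability of two eigenvalues in one interval for matrices with a random diagonal. We now do so without any lower bound on the variances.

**Theorem 3.** (Pairs of eigenvalues.) *Let $\mathbf A_n$ have independent centered Gaussian entries on and above the diagonal, with arbitrary variances. Let the off-diagonal entries be complex and rotation invariant. Then, for every interval $I$ at positive distance from the origin,*

$$\mathbb E\{\mathbf N(I)(\mathbf N(I)-1)\}\le C\Big(n\int_I\frac{dx}{|x|}\Big)^2.$$

*Proof.* We may take $I\subset(0,\infty)$ open. A real log-concave variable $Z$ satisfies [5]

$$\mathbb P\{|Z|\le t\}\le Ct/(\mathbb EZ^2)^{1/2}. \tag{6}$$

Given $\mathbf A^{(i)}$, the variable $D_i$ is an affine combination of independent exponential and Gaussian variables, so it is log-concave. As in [6], interlacing gives $\mathbf N(I)-1\le\sum_{j\ne i}\boldsymbol\mu_j^{(i)}(I)$, where $\boldsymbol\mu_j^{(i)}$ refers to $\mathbf A^{(i)}$. By (6) and Lemma 1,

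$$\mathbb E\{\mathbf N(I)(\mathbf N(I)-1)\}\le C\int_I\sum_{i\ne j}\mathbb E\{\Theta_i(x)^{-1}\boldsymbol\mu_j^{(i)}(I)\}\,dx. \tag{7}$$

Fix $j$, and write $(\xi_{kj})_{k\ne j}=\Gamma\omega$. Here $\Gamma$ is an $(n-1)\times4$ standard complex Gaussian matrix, and $\omega$ is independent and uniform on the unit sphere of $\mathbb C^4$. Let $\mathcal F_{ij}$ be generated by $\mathbf A^{(ij)}$ and $\Gamma^{(i)}$, the matrix $\Gamma$ without its row $\Gamma_i$. Given $\mathcal F_{ij}$, the minor $\mathbf A^{(i)}$ is a function of $(\omega,\xi_{jj})$.

Let $P_{ij}(x)$ be the supremum of $\Theta_i(x)^{-1}$ over the values of $(\omega,\xi_{jj})$ for which $x-\mathbf A^{(i)}$ is invertible. By continuity, a countable dense set of values suffices.

The Schur complement of row $j$ in $y-\mathbf A^{(i)}$ is

$$y-r_{jj}\xi_{jj}-\omega^*M\omega,\qquad M=\Gamma^{(i)*}\tilde B\,\Gamma^{(i)},$$

where $\tilde B$ is the matrix $B$ of (1) for this row and this minor, at the point $y$. Given $\mathcal F_{ij}$, this variable is log-concave, since $\omega^*M\omega$ is a linear function of a uniform point in a simplex. Its second moment is comparable to $W_{ij}(y)^{-2}:=r_{jj}^2+\|M-y\|_F^2$. By (6) and Lemma 1,

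$$\mathbb E\{\Theta_i(x)^{-1}\boldsymbol\mu_j^{(i)}(I)\}\le C\int_I\mathbb E\{P_{ij}(x)W_{ij}(y)\}\,dy. \tag{8}$$

We claim that, for fixed $i$ and for fixed $j$ respectively,

$$\sum_{j\ne i}\mathbb EW_{ij}(y)^2\le\frac{Cn}{y^2},\qquad\sum_{i\ne j}\mathbb EP_{ij}(x)^2\le\frac{Cn}{x^2}. \tag{9}$$

The theorem then follows from (7), (8) and the Cauchy–Schwarz inequality.

*The first bound.* Condition on $\mathbf A^{(ij)}$, and put $\alpha=\|\tilde B\|_F$ and $\ell=|y-\operatorname{tr}\tilde B|$. Let $H$ be a Gaussian matrix with two columns, and let $T$ be fixed with $\|T\|_F=1$. Then $\|TH\|_F^2$ is a convex combination of Gamma(2) variables, so $\mathbb E\|TH\|_F^{-3}\le C$ by Jensen's inequality. Applying this twice to the off-diagonal $2\times2$ block of $M$ gives $\mathbb E\|M-y\|_F^{-3}\le C\alpha^{-3}$.

Also, $\|M-y\|_F\ge\ell/2$ outside an event of probability at most $C(\alpha/\ell)^6$. Hölder's inequality therefore gives $\mathbb E\|M-y\|_F^{-2}\le C/(\alpha+\ell)^2$, which is trivial when $\alpha=0$. Hence $\mathbb EW_{ij}^2\le C/(r_{jj}+\alpha+\ell)^2$. Now apply Theorem 2 to $\mathbf A^{(i)}$.

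*The second bound.* Let $V$ be spanned by $G^{(j)}\mathbf 1$ and the columns of $G^{(j)}\operatorname{diag}(r_{kj})_{k\ne j}\Gamma$, so that $\dim V\le5$. Whatever the value of $(\omega,\xi_{jj})$, the vector $u=G\mathbf 1$ satisfies $u^{(j)}\in V$. Hence $Y_i(u)\le Y_i'(V)+|\Gamma_i|$, where $Y_i'$ refers to $\mathbf A^{(j)}$.

For each fixed value of $(\omega,\xi_{jj})$, the noise in row $i$ is standard Gaussian given $\mathcal F_{ij}$. Lemma 3 therefore gives

$$x^2\Theta_i(x)^{-2}\le C\,\mathbb E\{(1+Y_i'(V)+|\Gamma_i|)^2\mid\mathcal F_{ij}\}.$$

The right side does not depend on that value, so it also bounds $x^2P_{ij}^2$. Sum over $i$ and apply Proposition 2 to $\mathbf A^{(j)}$. □

**Corollary 1.** (Smallest gap.) *In the setting of Theorem 3, let $x>0$ and $0<\delta\le1$. The probability that two eigenvalues in $[x,2x]$ lie within $\delta x$ of each other is at most $Cn^2\delta$.*

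*Proof.* Apply Theorem 3 to $\lceil1/\delta\rceil$ overlapping intervals of length $2\delta x$. □

Diagonal Gaussian matrices show that the order $n^2\delta$ cannot be improved.

## 4. Conclusions

For independent symmetric unimodal entries, the pattern of variances cannot create a sharp peak in the expected spectrum away from the origin. In the complex case the density is at most $C/|x|$, and in the real case the same holds up to a logarithmic factor. We leave open the removal of this factor and the extension of Theorem 3 to real or non-Gaussian entries.

## Appendix A. Hermitian forms on a product of discs

**Lemma 5.** *Let $\xi$ have independent coordinates, uniform on the unit disc, and let $B\ne0$ be Hermitian. Then $Q=\xi^*B\xi$ has a density $p(y)\le C/(\|B\|_F+|y-\mathbb EQ|)$.*

*Proof.* Normalize $\|B\|_F=1$. We shall find variables $W$ and $Z$ such that

$$p(y)\le\mathbb E\big\{W\,1\{|y-\mathbb EQ|\le Z\}\big\},\qquad\mathbb EW^{5/4}\le C,\qquad\mathbb EZ^5\le C .$$

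The inequalities of Hölder and Markov then finish the proof. Let $B_k$ denote the $k$-th row of $B$.

*Case 1: $|B_k|^2\ge1/6$ for some $k$.* Write $Q=b|\xi_k|^2+2\operatorname{Re}(\bar\xi_kv)+Q'$, where $b=B_{kk}$ and $v=\sum_{j\ne k}B_{kj}\xi_j$. Condition on the coordinates other than $\xi_k$. If $b\ne0$, completing the square shows that the conditional density is at most $1/|b|$. If $|v|\ge2|b|$, the derivative in the direction of $v$ is at least $|v|$ on the disc, so the conditional density is at most $1/|v|$.

We may thus take $W=3/(|b|+|v|)$ and $Z=|Q'-\mathbb EQ|+|b|+2|v|$. Either $b^2\ge1/12$, or $v$ has a bounded density on $\mathbb C$. In both cases $\mathbb EW^{5/4}\le C$.

*Case 2: $|B_k|^2<1/6$ for all $k$.* Extend $\xi$ to a matrix $\Xi=(\xi,\xi')$ whose rows are independent and uniform on the unit sphere of $\mathbb C^2$. The law of the $2\times2$ matrix $M=\Xi^*B\Xi$ is invariant under unitary conjugation. Given its eigenvalues, $Q=M_{11}$ is therefore uniform on the interval between them, whose length is at least $2|M_{21}|$. Take $W=1/|M_{21}|$ and $Z=\|M-(\mathbb EQ)I_2\|$. For each unit vector $\omega$, the variable $\omega^*M\omega$ has the law of $Q$, so $\mathbb EZ^5\le C$.

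Given $\xi$, the sum $M_{21}=\sum_k\bar\xi'_k(B\xi)_k$ has independent terms with uniform phases and moduli

$$z_k=(1-|\xi_k|^2)^{1/2}|(B\xi)_k|.$$

Its characteristic function is $\prod_kJ_0(|q|z_k)$, and the Bessel function satisfies $|J_0(y)|\le(1+cy^2)^{-1/4}$. Partition the indices into three groups, each with $\sum|B_k|^2\ge1/6$. Let $S_l^2$ be the sum of $z_k^2$ over group $l$, and let $S=\min_lS_l$. The characteristic function is bounded by $C(|q|S)^{-3/2}$, so Esseen's inequality gives $\mathbb P\{|M_{21}|\le t\mid\xi\}\le C(t/S)^{3/2}$. Consequently,

$$\mathbb EW^{5/4}\le C\sum_l\mathbb ES_l^{-5/4}\le C\max_{k:\,B_k\ne0}\mathbb E(z_k/|B_k|)^{-5/4},$$

where the last step is Jensen's inequality with weights proportional to $|B_k|^2$.

It remains to bound $\mathbb E\{(1-|\xi_k|^2)^{-5/8}|\sum_jb_j\xi_j|^{-5/4}\}$ for a unit vector $(b_j)$. If $|b_k|^2\le1/2$, integrate first over the other coordinates, whose weighted sum has a bounded density. Otherwise integrate first over $\xi_k$. The measure $(1-|\zeta|^2)^{-5/8}d\zeta$ on the unit disc gives mass at most $Ct^{11/8}$ to any disc of radius $t$. Since $11/8>5/4$, the integral is bounded. □

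*Proof of Proposition 1, complex case.* Put $m=\mathbb E_i\xi^*B\xi$ and $\Theta=r_0+\|B\|_F+|x-m|\asymp\Theta_i$. We may assume $t\le\Theta/8$. If $r_0\ge\Theta/4$, integration over $\xi_0$ gives the bound $t/r_0$. Otherwise, every $y$ with $|y-x|\le t+r_0$ satisfies $\|B\|_F+|y-m|\ge3\Theta/8$. We then condition on $\xi_0$ and apply Lemma 5; if $B=0$, the event is empty. □

## Appendix B. Real quadratic forms on a cube

Here $\xi$ is uniform on $[-1,1]^N$, $B$ is real symmetric with eigenvalues $b_j$, and $Q=\xi^TB\xi$. By the Cauchy–Binet formula,

$$\kappa(B)^4:=\sum_{j<k}b_j^2b_k^2=\sum_{|J|=|K|=2}\det(B_{JK})^2 .$$

The first lemma uses the classical differencing method for quadratic forms (see [3]).

**Lemma 6.** *If $\kappa=\kappa(B)>0$ and $0<\theta\le1/2$, then $\sup_y\mathbb P\{|Q-y|\le t\}\le C\theta^{-4}(t/\kappa)^{1-\theta}$.*

*Proof.* Let $\varphi$ be the characteristic function of $Q$, and let $\tilde\xi$ be an independent copy of $\xi$. With $\eta=\xi-\tilde\xi$ and $\zeta=\xi+\tilde\xi$, we have $|\varphi(q)|^2=\mathbb Ee^{\mathrm iq\zeta^TB\eta}$. The pairs $(\eta_j,\zeta_j)$ are independent and uniform on $\{|\eta_j|+|\zeta_j|\le2\}$.

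Let $g,g',\gamma$ be independent standard Gaussian vectors. Put $\Lambda=\operatorname{diag}(g_j\zeta_j)$ and $\Lambda'=\operatorname{diag}(g_j'(2-|\zeta_j|))$. We use

$$|\sin y/y|\le(1+y^2/3)^{-1/2}=\mathbb Ee^{-y^2g_1^2/6}.$$

Integrating over $\zeta$ given $\eta$, and then using $2-|\eta_j|\ge|\zeta_j|$, gives

$$|\varphi(q)|^2\le\mathbb Ee^{-q^2|\Lambda B\eta|^2/6}=\mathbb Ee^{\mathrm iq\gamma^T\Lambda B\eta/\sqrt3}.$$

Next integrate over $\eta$ given $\zeta$, and then over $\gamma$. With $H=\Lambda'B\Lambda$,

$$|\varphi(q)|^2\le\mathbb Ee^{-q^2|H\gamma|^2/18}=\mathbb E\det(I+q^2H^TH/9)^{-1/2}.$$

The determinant is at least 1, and also at least $(q/3)^4\sum_{|J|=|K|=2}\det(H_{JK})^2$. Jensen's inequality with weights $\det(B_{JK})^2/\kappa^4$ therefore gives

$$|\varphi(q)|^2\le C|q\kappa|^{-2(1-\theta)}\max_{J,K}\mathbb E\Big|\prod_{j\in J}\Lambda'_{jj}\prod_{k\in K}\Lambda_{kk}\Big|^{-(1-\theta)}\le C\theta^{-6}|q\kappa|^{-2(1-\theta)}.$$

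In the last step, the four Gaussian factors and the two factors $\zeta_k$ each contribute $C/\theta$. The singularities at $|\zeta_j|=2$ are cancelled by the density $(2-|\zeta_j|)/4$ of $\zeta_j$. Esseen's inequality completes the proof. □

Keep $b,v,B',\beta,\tau$ as in Section 2.1. Put $\epsilon(y)=\beta+|y-\tau|$ and $\Delta(y)^2=\epsilon(y)(\epsilon(y)+|b|)$.

**Lemma 7.** *If $\epsilon(y)>0$ and $0<t\le e^{-2}$, then $\mathbb P\{|Q-y|\le t\Delta(y)\}\le Ct\log^5(1/t)$.*

*Proof.* Let $L=\log(1/t)$, $\theta=1/L$ and $\ell=|y-\tau|$, and let $K$ be a large absolute constant. Note that

$$\kappa^4=\tfrac12\sum_jb_j^2(\|B\|_F^2-b_j^2)\ge\tfrac12(b^2+\beta^2)\beta^2.$$

If $\ell\le KL\beta$, this gives $\Delta(y)\le CL\kappa$, and Lemma 6 proves the claim.

Suppose that $\ell>KL\beta$. Use (3) and put $z=\Xi^Tv$. Then $Q-y=\omega^TT\omega$, where

$$T=b\,zz^T+(\tau-y)I_3+E,\qquad E=\Xi^TB'\Xi-\tau I_3 .$$

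By (4), $\|E\|\le\ell/2$ outside an event of probability at most $Ct$. When this bound holds, the two largest singular values of $T$ are at least $(\ell+|b||z|^2)/6$ and $\ell/2$. Hence $\kappa(T)\ge c\Delta(y)\min(1,|z|)$.

A uniform point $\eta$ of $[-1,1]^3$ lies in the unit ball with probability $\pi/6$, and on that event its direction is uniform. So $\mathbb P_\omega\{|\omega^TT\omega|\le t'\}\le2\mathbb P\{|\eta^TT\eta|\le t'\}$ for every $t'>0$. Lemma 6, applied to $T$, bounds the probability in the statement by

$$Ct+C\theta^{-4}t^{1-\theta}\,\mathbb E\min(1,|z|)^{-(1-\theta)}.$$

The first coordinate of $z$ has a bounded density, so the expectation is at most $C/\theta$. □

*Proof of Proposition 1, real case.* Integrating Lemma 7 gives $\mathbb E|Q-y|^{-s}\le C(1-s)^{-6}\Delta(y)^{-s}$. Take $y=x-r_0\xi_0$. Then $\epsilon(y)\le\epsilon$, and so $\Delta(y)\ge\Delta_i\,\epsilon(y)/\epsilon$.

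If $r_0\le\epsilon/4$, then $\epsilon(y)\ge\epsilon/2$. Otherwise $\mathbb P\{\epsilon(y)\le t\epsilon\}\le4t$ for all $t>0$. In both cases $\mathbb E(\epsilon(y)/\epsilon)^{-s}\le C/(1-s)$, which completes the proof. □
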